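# LOCAL WHITENING OF MARKOV NOISES FOR DISTRIBUTED ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when a network can turn Gaussian observations, whose noises are Markov with respect to its graph, into independent ones by processing small pools of nodes. No Fisher information need be lost exactly when the precision matrix is a sum of positive semidefinite matrices supported on the pools. With Gaussian regressors, the same condition decides whether the recursion of Weng and Djurić can be given local weights with finite mean square error at large times. We then take the worst case over Markov noises of all dimensions and condition numbers. Pools whose size exceeds the treewidth are lossless, while smaller pools guarantee no positive fraction of the information. For arbitrary pools, a semidefinite program decides whether some positive fraction is guaranteed. In contrast, no algorithm can decide from the graph whether one-hop pools are lossless.

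***Index Terms*—** Correlated noises, distributed estimation, whitening, treewidth, undecidability

## 1. INTRODUCTION

When the noises in a network are independent, every node contributes a positive semidefinite information matrix to a common sum. Weng and Djurić [1] consider Gaussian noises that are Markov with respect to the network. They give each node one block column of the precision matrix and average the resulting statistics. In [2], they show that the ratio of the distributed to the centralized variance tends to one. A block column, however, is not an information matrix, because its quadratic form can be negative. We ask whether the precision matrix can instead be divided into *nonnegative* local shares. This turns out to be the question of whether the network can reduce its problem, locally and without loss, to one with independent noises.

In [3], a one-hop linear map is optimized to whiten a given covariance approximately. On the algebraic side, Agler et al. [4] prove that all positive semidefinite matrices with a given sparsity graph split over its cliques exactly when the graph is chordal. Applied to a chordal extension, this gives a splitting over the bags of any tree decomposition [5], and hence an upper bound on the factor width [6]. For pools that are not cliques, these results give only sufficient conditions.

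We determine how far the conditions are necessary, in the worst case over observation dimensions and precision matrices. A tree decomposition is exactly optimal for the number of nodes in a pool. It is optimal within a factor of three for the number of hops. It is not necessary, however: some networks whiten every Markov noise in one hop although no tree decomposition fits into their one-hop neighborhoods. Recognizing the networks that are lossless in one hop is undecidable.

Section 2 states the problem and Section 3 the method. The theorems are proved in Section 4. Section 5 gives two examples, and Section 6 lists what remains open.

We write $\|A\|$ for the Frobenius norm, $\|A\|_1$ for the trace norm, and $A\preceq B$ when $B-A$ is positive semidefinite. The zero matrix is $O$, and $e_k$ is the $k$th coordinate vector. All projections are orthogonal.

## 2. PROBLEM FORMULATION

Let $G=(V,E)$ be a connected graph with $N\ge2$ nodes. As in [1], node $i$ observes
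$$y_{i,t}=H_{i,t}\theta+w_{i,t}\in\mathbb R^M,\qquad \theta\in\mathbb R^L.$$
We stack these as $y_t=H_t\theta+w_t$, where the $w_t$ are independent $\mathcal N(0,\Sigma)$ vectors. The precision matrix $K=\Sigma^{-1}\succ O$ is *Markov*: its block $K_{i,j}$ is zero whenever $i$ and $j$ are distinct and nonadjacent.

A *pool* is a set of nodes whose data may be processed together. Fix pools $C_1,\dots,C_m$. A *share* for $C_j$ is a matrix $K^{(j)}\succeq O$ that is supported on $C_j$, meaning that its blocks outside $C_j\times C_j$ vanish. Define
$$\eta(K)=\max\Big\{\eta:\ \eta K\preceq\sum_jK^{(j)}\preceq K\ \text{ for some shares}\Big\}.\tag{1}$$
The maximum exists by compactness. We say that $K$ *splits* if $\eta(K)=1$. Our objective is to study
$$\eta^*=\inf\{\eta(K):\ M\ge1,\ K\text{ Markov}\}.\tag{2}$$
We write $\eta_r^*$ when the pools are the $N$ balls of radius $r\ge1$ hops.

Two sets of nodes *touch* if they intersect or are joined by an edge. A *bramble* is a family of nonempty connected sets that touch pairwise. A *tree decomposition* is a tree of node sets, called bags, such that every edge lies in a bag and the bags containing any given node form a nonempty subtree. The *treewidth* $\mathrm{tw}(G)$ is the least possible size of the largest bag, minus one. The *tree-breadth* $\mathrm{tb}(G)$ is the least $r$ for which some tree decomposition has every bag inside a ball of radius $r$.

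## 3. THE PROPOSED METHOD

Suppose first that every bag of some tree decomposition lies in a pool. Shares are then found by the classical elimination [4, 5]. Take a leaf bag and let $X$ be the nodes that occur in no other bag. The matrix $K_{V,X}K_{X,X}^{-1}K_{X,V}$ is positive semidefinite and supported on that bag. Subtracting it leaves a positive definite Schur complement on $V\setminus X$, whose nonzero blocks lie within the remaining bags. Repeating this step splits $K$, so $\eta^*=1$ for such pools.

Shares with $\sum_jK^{(j)}\preceq K$ can be used to whiten the noise. Write $K^{(j)}=A_j^\top A_j$, and let $A$ be the stack of the $A_j$. Since $A^\top A\preceq K$, we have $A\Sigma A^\top\preceq I$. The pools draw $\omega_t\sim\mathcal N(0,I-A\Sigma A^\top)$ from a common random seed, and pool $j$ computes
$$z_{j,t}=A_jy_t+\omega_{j,t}.\tag{3}$$
This uses only the data of $C_j$, and $z_t\sim\mathcal N(AH_t\theta,I)$. Any algorithm for independent noises can now be applied. Adding Gaussian noise to create independent pieces is a known device in data thinning [7].

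Shares can also be used directly. Give node $i$ a matrix $K^{(i)}$, with $\sum_iK^{(i)}=K$. Let $Q$ be doubly stochastic with all entries of $Q^t$ tending to $1/N$. Starting from zero, set
$$\begin{aligned}D_{i,t}&=\sum_jQ_{i,j}D_{j,t-1}+H_t^\top K^{(i)}H_t,\\ x_{i,t}&=\sum_jQ_{i,j}x_{j,t-1}+H_t^\top K^{(i)}y_t,\qquad \tilde\theta_{i,t}=D_{i,t}^{-1}x_{i,t}.\end{aligned}\tag{4}$$
The algorithm of [1] is the case in which $K^{(i)}$ keeps the $i$th block column of $K$ and is zero elsewhere.

## 4. ANALYSIS

We first show what (1) measures. We then study when $\eta^*=0$, and finally when $\eta^*=1$.

The first theorem says that nonlinear processing cannot improve on (3), if one preprocessing is to serve all regressors.

**Theorem 1.** *Let $y\sim\mathcal N(\mu,\Sigma)$, and let $\omega$ be independent of $y$ with a fixed law. Suppose the statistics $z_j=f_j(y_{C_j},\omega)$ are independent for every $\mu\in\mathbb R^{NM}$. Then the Fisher information of $(z_1,\dots,z_m)$ about $\mu$ is a sum of shares and is at most $K$. Every such sum is attained by (3).*

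*Proof:* Measurable processing preserves differentiability in quadratic mean and does not increase Fisher information [8]. By independence, the information is the sum of the informations of the $z_j$. The law of $z_j$ depends only on $\mu_{C_j}$, so its information is a share for $C_j$. Conversely, (3) has information $A^\top A$. □

**Theorem 2.** *Let the entries of the $H_t$ be independent standard Gaussian variables, independent of the noise. Let the matrices $K^{(j)}$ in (4) sum to $K$, without being necessarily symmetric.*

*(a) If $u^\top K^{(i)}u<0$ for some $u$, then $\mathrm E\|\tilde\theta_{i,t}-\theta\|^2=\infty$ for all sufficiently large $t$.*

*(b) If $u^\top K^{(j)}u\ge0$ for all $j$ and $u$, then at every node $t\,\mathrm E\|\tilde\theta_{i,t}-\theta\|^2\to L/\mathrm{tr}(K)$, which is the Cramér-Rao bound.*

*Proof:* Fix $i$ and put $W_a=\sum_j(Q^a)_{i,j}K^{(j)}$. Then $W_0=K^{(i)}$ and $W_a\to K/N$. Choose $a_0\ge1$ and $c>0$ such that $v^\top W_av\ge c\|v\|^2$ for all $v$ and all $a\ge a_0$. Given the regressors, the error has mean zero and covariance $D^{-1}\Omega D^{-\top}$, where
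$$D=\sum_{s=1}^tH_s^\top W_{t-s}H_s,\qquad \Omega=\sum_{s=1}^tH_s^\top W_{t-s}\Sigma W_{t-s}^\top H_s.$$

For (a), let $t\ge a_0+L$. Choose regressors for which $H_1,\dots,H_{t-a_0}$ together have full column rank and the later ones vanish. Then $\Omega\succ O$, and $D=D_0$ has positive definite symmetric part. Hence $\det D_0>0$ and $(D_0^{-1})_{1,1}>0$. Adding $\xi ue_1^\top$ to $H_t$ gives
$$\det D=\det D_0\,\big(1+\xi^2(u^\top W_0u)(D_0^{-1})_{1,1}\big),$$
which is negative at some $\xi_1>0$.

By continuity, there is a small ball of regressor sequences with the following property. Along the segment $0\le\xi\le\xi_1$ from any point of the ball, $\det D$ changes sign and $\Omega\succeq c'I$, with $c'>0$. Near a root $\xi_*$, the least singular value of $D$ is at most a constant times $|\xi-\xi_*|$. The conditional mean square error is therefore at least a constant times $|\xi-\xi_*|^{-2}$, so its integral over every segment is infinite. The Gaussian density is bounded below on the union of the segments, and Fubini's theorem proves (a).

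For (b), every $W_a$ has a nonnegative quadratic form. The least singular value of $D$ is then at least $c\,\lambda_{\min}(\sum_{s\le t-a_0}H_s^\top H_s)$. By the standard bounds on inverse Wishart moments, every fixed moment of $t\|D^{-1}\|$ is bounded for large $t$. Also, $D/t\to(\mathrm{tr}(K)/N)I$ and $\Omega/t\to(\mathrm{tr}(K)/N^2)I$ in every $L^p$. Uniform integrability gives the limit. The Fisher information is $t\,\mathrm{tr}(K)I$. □

Taking symmetric parts, we see that some matrices supported on the nodes' pools give (4) finite mean square error at all nodes and all large times exactly when $K$ splits. A block column with a nonzero off-diagonal block falls under (a). The mechanism is the one behind the missing moments of instrumental variable estimators [9]. Part (a) concerns the average over regressors in the unregularized recursion. It does not contradict convergence along a fixed regressor sequence.

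For the remaining results we use a geometric form of (1). For $X\subseteq V$, let $P_X$ be the projection onto $\{K^{1/2}z:\ z\text{ supported on }X\}$. The Markov property gives
$$P_XP_{X'}=O,\quad P_{X\cup X'}=P_X+P_{X'}\qquad\text{if }X,X'\text{ do not touch}.\tag{5}$$
Put $P_j=P_{V\setminus C_j}$. The shares for $C_j$ are exactly the matrices $K^{1/2}X_jK^{1/2}$ with
$$X_j\succeq O,\qquad X_jP_j=O,\tag{6}$$
and the constraint in (1) becomes $\eta I\preceq\sum_jX_j\preceq I$.

A *vector bramble* assigns a vector $f_{j,B}$ to every pool $C_j$ and every component $B$ of $G-C_j$, subject to two conditions:

1. The sum $\sum_Bf_{j,B}$ is the same unit vector $f$ for all $j$.
2. The vectors $f_{j,B}$ and $f_{j',B'}$ are orthogonal whenever $B$ and $B'$ do not touch.

Both conditions are linear in the Gram matrix. Existence is therefore a semidefinite feasibility problem of order at most $mN$.

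**Theorem 3.** *For any graph and pools, $\eta^*=0$ if and only if there is a vector bramble.*

The proof rests on two lemmas. The first uses very stiff edges to make a connected set behave as a single node, an idea familiar from proofs of minor monotonicity [10].

**Lemma 1.** *Let $B_1,\dots,B_b$ be nonempty connected sets, with repetitions allowed. Let $\Gamma\succ O$ be a $b\times b$ matrix with $\Gamma_{a,a'}=0$ whenever $B_a$ and $B_{a'}$ do not touch. Then there are a Markov $K$ with $M=b$, and vectors $z_a$ supported on $B_a$, such that $z_a^\top Kz_{a'}=\Gamma_{a,a'}$.*

*Proof:* Index the coordinates by pairs $(v,a)$. Let $z_a$ be the indicator of $B_a\times\{a\}$. For each touching pair $a\le a'$, choose equal or adjacent nodes $u\in B_a$ and $v\in B_{a'}$, taking $u=v$ if $a=a'$. Place $\Gamma_{a,a'}$ in entry $((u,a),(v,a'))$ and in its mirror image. The resulting symmetric matrix $K_0$ satisfies $z_a^\top K_0z_{a'}=\Gamma_{a,a'}$. Define $\Lambda\succeq O$ by
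$$x^\top\Lambda x=\sum_a\Big(\sum_{\{u,v\}\in E,\ u,v\in B_a}(x_{u,a}-x_{v,a})^2+\sum_{v\notin B_a}x_{v,a}^2\Big).$$
Its kernel is the span of the $z_a$, on which $K_0$ is positive definite. Hence $K=K_0+\beta\Lambda\succ O$ for large $\beta$, and this $K$ has the required properties. □

**Lemma 2.** *Attach subspaces spanning $\mathbb R^d$ to some nonempty connected sets of nodes, so that sets that do not touch carry orthogonal subspaces. Let $\mathcal U_j$ be the sum of the subspaces attached to sets disjoint from $C_j$. Suppose that $Y_+,Y_-\succeq O$, that $Y_-\ne O$, and that*
$$x^\top Y_-x\le x^\top Y_+x\qquad\text{for all }j\text{ and all }x\perp\mathcal U_j.$$
*Then $\eta^*\le\mathrm{tr}(Y_+)/\mathrm{tr}(Y_-)$.*

*Proof:* List bases of the subspaces as the columns $f_1,\dots,f_b$ of a matrix $F$, with $f_a$ attached to $B_a$. Apply Lemma 1 to $F^\top F+\delta I$, and put $Z=[z_1,\dots,z_b]$. Take shares attaining (1) for the resulting $K$. The matrices $Z^\top K^{(j)}Z$ stay bounded as $\delta\to0$. Along a subsequence they converge to matrices $\Gamma_j\succeq O$ with
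$$\eta^*F^\top F\preceq\sum_j\Gamma_j\preceq F^\top F.$$
Moreover, $(\Gamma_j)_{a,a}=0$ whenever $B_a\cap C_j=\emptyset$.

Since $F$ is onto and $\ker F\subseteq\ker\Gamma_j$, we can write $\Gamma_j=F^\top X_jF$ with $X_j\succeq O$. Then $\eta^*I\preceq\sum_jX_j\preceq I$, and $X_j$ vanishes on $\mathcal U_j$. Therefore
$$\eta^*\mathrm{tr}(Y_-)\le\sum_j\mathrm{tr}(X_jY_-)\le\sum_j\mathrm{tr}(X_jY_+)\le\mathrm{tr}(Y_+).\qquad\square$$

*Proof of Theorem 3:* Given a vector bramble, attach to each $B$ the span of its vectors. Then $f\in\mathcal U_j$ for every $j$. Lemma 2 with $Y_-=ff^\top$ and $Y_+=O$ gives $\eta^*=0$.

Conversely, the choice $X_j=(I-P_j)/m$ in (6) shows that
$$\eta(K)\ge\lambda_{\min}\Big(\frac1m\sum_j(I-P_j)\Big).$$
If $\eta^*=0$, there is thus a sequence of Markov matrices and unit vectors $f$ with $\|P_jf-f\|\to0$ for all $j$. Put $f_{j,B}=P_Bf$. By (5), these vectors satisfy the second condition, and $\sum_Bf_{j,B}=P_jf$. Their Gram matrices are bounded and of fixed order. Any limit point is the Gram matrix of a vector bramble. □

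**Theorem 4.** *(a) If the pools are all the sets of $s\le N$ nodes, then*
$$\eta^*=\begin{cases}1,&s\ge\mathrm{tw}(G)+1,\\0,&s\le\mathrm{tw}(G).\end{cases}$$

*(b) We have $\eta_r^*=1$ if $r\ge\mathrm{tb}(G)$, and $\eta_r^*=0$ if $r<\mathrm{tb}(G)/3$.*

*Proof:* Both statements with value one follow from Section 3. For the others, suppose that every pool misses some member of a fixed bramble. Attach $\mathbb R$ to each member. Lemma 2 with $Y_-=1$ and $Y_+=0$ gives $\eta^*=0$.

Seymour and Thomas [11] proved that $G$ has a bramble for which every set of at most $\mathrm{tw}(G)$ nodes misses some member. This proves (a).

For (b), suppose $\eta_r^*>0$, so that for every bramble some ball of radius $r$ meets all its members. We use the layering decomposition, which Dragan [12] relates to brambles. Fix a root, and call the distance from it the level. For $k\ge1$, let $B$ be a component of the subgraph on the levels $k$ and above. Let $\partial B$ be its neighbors, which lie on level $k-1$. Form a bag from $\partial B$ and the nodes of $B$ on level $k$. Ordered by inclusion of the components, and joined to a bag containing only the root, these bags form a tree decomposition.

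The set $B$ and shortest paths from the nodes of $\partial B$ to the root form a bramble. Let $c$ be the center of a ball meeting all its members. Then $c$ has level at least $k-r$. The ball therefore meets the path from $u\in\partial B$ on a level at least $k-2r$, hence within $2r-1$ hops of $u$. So $\partial B$ lies within $3r-1$ hops of $c$, and the whole bag lies within $3r$. Thus $\mathrm{tb}(G)\le3r$. □

The noises constructed for (a) have $M\le2^N$ and are not uniformly well conditioned. We make no claim that the threshold is the same for a fixed $M$. Part (b) implies that if $r$ hops guarantee any positive fraction of the information, then $3r$ hops guarantee all of it.

In view of Theorems 3 and 4, one might expect a similar test for $\eta^*=1$. There is none.

**Theorem 5.** *From any Turing machine one can compute a connected graph such that $\eta_1^*\le1-10^{-4}$ if the machine halts, and $\eta_1^*=1$ if it does not. In particular, it is undecidable whether a given network can whiten all its Markov noises, of all dimensions, in one hop without loss.*

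We need a certificate for the failure to split, and a theorem on two-player games.

**Lemma 3.** *If $K$ does not split, there are $R,S\succeq O$ with $\|R\|<\|S\|=1$, and contractions $T_j$, such that for every $j$*
$$\|S(I-2P_j)-T_jR\|^2<4\|SP_j\|^2-2.\tag{7}$$
*In particular, $\|SP_j\|^2>1/2$ for every $j$. Hence $K$ splits whenever some convex combination of the $P_j$ is at most $I/2$.*

*Proof:* The sums $\sum_jX_j$ subject to (6) form a convex cone. It is closed, since each summand is bounded by the sum. If it does not contain $I$, there is a symmetric $Y$ with $\mathrm{tr}(Y)<0$ whose quadratic form is nonnegative on every $\ker P_j$. Write $Y=R^2-S^2$ with $R,S\succeq O$ and $RS=O$, and scale so that $\|S\|=1$. Then $\|R\|<1$.

On $\ker P_j$ we have $\|Sx\|\le\|Rx\|$, so there is a contraction $T_j$ with $Sx=T_jRx$ on that subspace. Thus $Z_j=S-T_jR$ satisfies $Z_j=Z_jP_j$. Since $RS=O$,
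$$\|Z_j\|^2=1+\|T_jR\|^2<2,\qquad \mathrm{tr}(Z_j^\top SP_j)=\mathrm{tr}(Z_j^\top S)=1.$$
Expanding $\|Z_j-2SP_j\|^2$ gives (7). The last claim follows by averaging $\mathrm{tr}(S^2P_j)>1/2$. □

Condition (6) with $\sum_jX_j=I$ is known in quantum information as state exclusion. For projections of rank one and equal weights, the last claim follows from [13, Theorem 5.1].

A *game* has disjoint finite question sets for two players, a distribution on question pairs $(q,q')$, and a finite answer set $\mathcal A$. It also has a list of *losing* tuples $(q,a,q',a')$, in which we keep only question pairs of positive probability. We use the theorem $\mathrm{MIP}^*=\mathrm{RE}$ in the following form.

**Lemma 4** ([14])**.** *From any Turing machine one can compute a game with the following properties.*

*(i) If the machine halts, there are projections $\Pi_{q,a}$ on some $\mathbb R^h$ with $\sum_a\Pi_{q,a}=I$ for every $q$, and $\Pi_{q,a}\Pi_{q',a'}=O$ for every losing tuple.*

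*(ii) If it does not halt, every finite-dimensional entangled strategy wins with probability at most $1/2$.*

The projections in (i) are those of the perfect projective and consistent strategy of [14], restricted to the support of its state and written as real matrices. We need (ii) only for strategies of the following kind. There are a real matrix $S$ with $\|S\|=1$ and, for each question, projections summing to $I$. The outcomes $(a,a')$ occur with probability $\|\Pi_{q,a}S\Pi_{q',a'}\|^2$.

Our networks come from a *hub construction*. Start from a graph $G_0$ and independent sets $\mathcal D_1,\dots,\mathcal D_m$ that cover its vertices and have empty common intersection. Replace each vertex $v$ by a five-cycle $F_v$. Join all of $F_u$ to all of $F_v$ whenever $u$ and $v$ are adjacent. Add $m$ mutually adjacent hubs, and join hub $j$ to all of $F_v$ for every $v\notin\mathcal D_j$. The resulting network is connected.

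For a Markov $K$ on this network, write $P_{(v)}=P_{F_v}$. By (5), distinct nonadjacent vertices of $G_0$ have orthogonal projections. The one-hop pool of hub $j$ has
$$P_j=\sum_{v\in\mathcal D_j}P_{(v)}.\tag{8}$$

*Proof of Theorem 5:* Take the game of Lemma 4, and let $n=10^4$. The vertices of $G_0$ are the integers $k=1,\dots,n$ and the tuples $(k,q,a,\pm1)$. All pairs of distinct vertices are adjacent except the following:

1. two integers;
2. an integer $k$ and a tuple beginning with $k$;
3. two tuples with the same $k$ and the same $q$;
4. two tuples with the same $k$ whose questions and answers form a losing tuple.

Encoding losing answers by orthogonality is standard [15]. The integers and signs serve to convert the game into a question about splitting. For every $k$, $q$ and $\sigma\in\{\pm1\}^{\mathcal A}$, take the independent set
$$\mathcal D_{k,q,\sigma}=\{k\}\cup\{(k,q,a,\sigma_a):a\in\mathcal A\}.$$
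Let $G$ be the result of the hub construction.

*Suppose the machine halts.* Work in $\mathbb R^h\otimes(\mathbb R^n\oplus\mathbb R^{n-1})$. Let $\iota_k$ be an isometry from $\mathbb R^{n-1}$ onto $e_k^\perp\subset\mathbb R^n$. Define
$$\begin{aligned}\mathcal V_k&=\mathbb R^h\otimes\mathrm{span}\{(e_k,0)\},\\ \mathcal V_{(k,q,a,\pm1)}&=\mathrm{range}(\Pi_{q,a})\otimes\{(\iota_k\xi,\pm\xi):\xi\in\mathbb R^{n-1}\}.\end{aligned}$$
These subspaces span the space, and they are orthogonal in each of the four cases above. Let $Y_-$ and $Y_+$ be the projections onto $\mathbb R^h\otimes\mathbb R^n$ and $\mathbb R^h\otimes\mathbb R^{n-1}$, respectively. The orthogonal complement of $\sum_{v\in\mathcal D_{k,q,\sigma}}\mathcal V_v$ is $\sum_a\mathcal V_{(k,q,a,-\sigma_a)}$. On this complement,
$$x^\top Y_-x=x^\top Y_+x.\tag{9}$$

Attach $\mathcal V_v$ to each of the five edges of $F_v$. Any two edges of a five-cycle touch, so the orthogonality required by Lemma 2 holds. The pool of a hub misses every $F_v$ with $v$ in that hub's independent set. For a node in $F_v$, choose one of the sets $\mathcal D$ containing $v$. The node's pool misses the opposite edge of $F_v$, and it misses $F_u$ for every other $u\in\mathcal D$. Thus (9) holds on $\mathcal U_j^\perp$ for every pool, and Lemma 2 gives $\eta_1^*\le(n-1)/n$.

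*Suppose now that some Markov $K$ does not split over the pools of the hubs.* We show that the game can be won with probability above $1/2$, so that the machine halts. Take $R$, $S$ and the contractions from Lemma 3. The projections $P_{(k)}$ are mutually orthogonal, so we can fix $k$ with $\|SP_{(k)}\|^2\le1/n$. Define
$$\Pi_{q,a}=P_{(k,q,a,+1)}+P_{(k,q,a,-1)},\qquad \Pi_{q,0}=I-\sum_{a\in\mathcal A}\Pi_{q,a},$$
where $0$ is a new symbol. For each $q$, these are mutually orthogonal projections summing to $I$. For every losing tuple, $\Pi_{q,a}\Pi_{q',a'}=O$.

Fix $q$, and let $P^\sigma$ and $T_\sigma$ belong to the hub of $\mathcal D_{k,q,\sigma}$. By (8), $P^\sigma+P^{-\sigma}+\Pi_{q,0}=I+2P_{(k)}$. Hence
$$\|SP^\sigma\|^2+\|SP^{-\sigma}\|^2+\|S\Pi_{q,0}\|^2\le1+2/n.$$
Each of the first two terms exceeds $1/2$. It follows that
$$\|S\Pi_{q,0}\|^2\le2/n,\qquad \|SP^\sigma\|^2\le1/2+2/n.\tag{10}$$
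Put $J_\sigma=I-2P^\sigma$ and $\varepsilon=\sqrt{8/n}$. Then (7) gives $\|SJ_\sigma-T_\sigma R\|\le\varepsilon$.

We next show that the projections nearly commute with $S$, by a technique from the study of almost synchronous strategies [16]. Since $\|SJ_\sigma\|=1$ and $\|T_\sigma R\|\le1$,
$$\|J_\sigma S^2J_\sigma-RT_\sigma^\top T_\sigma R\|_1\le2\varepsilon.$$
The matrix $R^2-RT_\sigma^\top T_\sigma R$ is positive semidefinite, with trace at most $1-(1-\varepsilon)^2\le2\varepsilon$. Therefore $\|J_\sigma S^2J_\sigma-R^2\|_1\le4\varepsilon$. The Powers-Størmer inequality [17] states that $\|A-B\|^2\le\|A^2-B^2\|_1$ for $A,B\succeq O$. It gives
$$\|J_\sigma SJ_\sigma-R\|\le2\sqrt\varepsilon\qquad\text{for every }\sigma.\tag{11}$$

Let $J_+$ correspond to the sign vector with all entries $+1$. Then
$$U_\sigma:=J_+J_\sigma=\Pi_{q,0}+\sum_{a\in\mathcal A}\sigma_a\Pi_{q,a}.$$
Using (11) twice, we get $\|U_\sigma SU_\sigma-S\|\le4\sqrt\varepsilon$. Averaging over $\sigma$ yields
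$$\|S_q-S\|^2\le16\varepsilon,\qquad S_q=\sum_{a\in\mathcal A\cup\{0\}}\Pi_{q,a}S\Pi_{q,a}.\tag{12}$$

Let the players use $S$ and these projections, answering arbitrarily on outcome $0$. Fix a question pair $(q,q')$. By (10), some player obtains outcome $0$ with probability at most $4/n$. For a losing tuple,
$$\Pi_{q,a}S_q\Pi_{q',a'}=\Pi_{q,a}S\Pi_{q,a}\Pi_{q',a'}=O.$$
The total probability of the losing tuples is therefore
$$\sum_{\text{losing }(a,a')}\|\Pi_{q,a}(S-S_q)\Pi_{q',a'}\|^2\le\|S-S_q\|^2\le16\varepsilon.$$
The players lose with probability at most $16\varepsilon+4/n<0.46$. By Lemma 4, the machine halts. Consequently, if it does not halt, every Markov $K$ splits and $\eta_1^*=1$. □

For a fixed $M$, whether every Markov $K$ splits is a first-order statement over the reals, and so is decidable. Theorem 5 therefore implies that the least dimension $M$ at which a network fails, when it does fail, has no computable bound in terms of $N$.

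## 5. EXAMPLES

The experiment in [1] uses standard Gaussian regressors and $K=(2I_N-\epsilon\Xi)\otimes S_0$. Here $\Xi$ is the graph Laplacian, $S_0\succ O$, and $0<\epsilon<1/\max_i\deg(i)$. By Theorem 2(a), the block-column recursion has infinite mean square error at every node for all large $t$. This particular $K$ splits in one hop on every graph, with
$$K^{(i)}=\Big(2(1-\epsilon\deg(i))e_ie_i^\top+\frac\epsilon2\sum_{j:\{i,j\}\in E}(e_i+e_j)(e_i+e_j)^\top\Big)\otimes S_0.$$
With these shares, (4) attains the Cramér-Rao bound asymptotically in mean square. The only extra communication is that neighbors also exchange their observations.

Our second example is lossless in one hop without a fitting tree decomposition. Apply the hub construction to the graph of the three-dimensional cube, with its four antipodal pairs as the sets $\mathcal D_j$. The network has 44 nodes. Both parity classes of the cube are independent sets, so (8) gives
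$$\frac14\sum_{j=1}^4P_j=\frac14\sum_{v\text{ even}}P_{(v)}+\frac14\sum_{v\text{ odd}}P_{(v)}\preceq\frac12I.$$
By Lemma 3, $\eta_1^*=1$.

Now take any tree decomposition and make each bag a clique. The resulting graph is chordal, and each of its cliques lies in a bag. Its subgraph on the 40 cycle nodes has a node whose neighbors in that subgraph form a clique. Say this node is in $F_v$. Then the three cycles adjacent to $F_v$ together form a clique. Any triangulation of $F_v$ contains a triangle made of an edge and the opposite node. Some bag therefore contains this triangle and the three cycles.

No one-hop pool contains that bag:

- A hub fails because $v$ and its three neighbors meet every antipodal pair.
- A node of $F_v$ misses part of the triangle.
- A node of an adjacent cycle misses the other two adjacent cycles.
- Every other node misses $F_v$.

Hence $\mathrm{tb}(G)\ge2$. In particular, the constant 3 in Theorem 4(b) cannot be lowered below 2.

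## 6. CONCLUSION

We related local whitening, and the mean square behavior of the recursion in [1], to nonnegative splittings of the precision matrix. In the worst case over all Markov noises, the required pool size is exactly the treewidth plus one. Whether given pools guarantee some fraction of the information is a semidefinite feasibility problem. Whether one-hop pools guarantee all of it is undecidable.

Three questions remain. The best constant in Theorem 4(b) lies between 2 and 3. The networks in Theorem 5 are large and dense, and we do not know whether undecidability persists for bounded degree. Finally, our lower bounds let both the observation dimension and the condition number grow, and they do not determine the thresholds when these are fixed.
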